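# RieszPrivate: Information-Theoretically Private Layer-by-Layer Training without Polynomial Activations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Coded training protocols let workers compute a gradient over a secret dataset without communicating about individual samples. Their number of workers grows with the degree of the gradient, so they replace ReLU by a low-degree polynomial. We show that this replacement is unnecessary for quantized layer-by-layer training with squared loss. Let $\lambda$ be logarithmic in the problem size, the quantization modulus and the inverse failure probability. For every fixed $\delta>0$ and every activation table, our protocol uses $O(T^{3+\delta}\lambda^{2+\delta})$ workers and perfectly hides the data and the weights from any $T$ honest-but-curious workers. Except with the stated failure probability, it reproduces plaintext training exactly. An iteration costs $(T\lambda)^{O(\log 2T)}$ bits per model parameter. Local computation is large: $2^{O(T^{1+\delta}\lambda)}$. For constant $T$ and activations with small formulas, including ReLU, a variant uses $K\lambda^{O(1)}$ workers, each computing on a $1/K$ fraction of the data with overhead $\lambda^{O(1)}$. The main tool is a secret sharing scheme that evaluates sums of constant-degree polynomial phases without interaction, with a number of workers polylogarithmic in the number of phases.**

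## I. Introduction

Suppose that $N$ workers hold secret shares of $m$ samples and of the weights of a neural network, and that any $T$ of them may collude. General multiparty computation [7] can train the network, but it exchanges messages for every neuron, sample and iteration. The DeepPrivate protocol of Relan, Jiang, Li, Raynor and Kannan [1] avoids this cost. It trains one layer at a time and squares each pre-activation, which makes the gradient a polynomial of degree 9. Lagrange coding [2] then lets each worker sum over the samples locally.

The square is essential to that method. A single ReLU neuron with $d$ inputs can compute the AND of $d-1$ bits. Any polynomial representing it has degree at least $d-1$, so Lagrange coding needs more than $(d-1)T$ workers. Random polynomials that occasionally err still need degree $\Omega(\sqrt d)$, because the derivative of the neuron can compute majority [21]. The choice thus appears to be between changing the network, communicating about every sample, and using polynomially many workers in $d$.

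We show that none of these is necessary. We expand the gradient in additive characters $\chi(u)=\exp(2\pi\sqrt{-1}\,u/p)$ of a prime field, and the number of workers depends only on the *logarithm* of the length of this expansion.

The simplest case shows the idea. Let $u=u_1+\dots+u_{2k}$, where worker $v$ knows every summand except $u_v$. For public random $\rho_1,\dots,\rho_k$, consider

$$\chi(u)\prod_{i=1}^k\Big(1+\cos\frac{2\pi(u_{2i-1}-u_{2i}+\rho_i)}{p}\Big).$$

The product is a Riesz product. It has mean one, yet it is exponentially small except with exponentially small probability. Expanding the expression gives $\chi(u)$ and many other characters. In each of the others some $u_v$ cancels, so some worker can evaluate it. The workers therefore hold numbers whose sum is almost always extremely close to $\chi(u)$.

In this example any two workers can recover $u$. Most of our construction serves to resist $T$ colluders with polynomially many workers, and to let $u$ be an inner product of two secrets. Our contributions are as follows.

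- **Local evaluation.** Any sum of $2^\lambda$ constant-degree polynomial phases, with coefficients at most $2^\lambda$, can be evaluated without interaction on $T$-private shares held by $O(T^{3+\delta}\lambda^{2+\delta})$ workers. The accuracy and failure probability are $2^{-\lambda}$ (Theorem 1).
- **Training.** This gives layer-by-layer training with arbitrary quantized activations, two-sided privacy and no trusted initializer. For fixed $T$, communication per iteration is polylogarithmic in $m$. Shares are quasi-polynomial in $T$, and local computation is exponential in $T^{1+\delta}\lambda$ (Theorems 2–4).
- **Scalability.** For constant $T$ and activations with small formulas, a variant recovers the $K$-fold division of work in [1], up to polylogarithmic factors (Theorem 5).
- **A converse.** If features are encoded separately, computing an exact ReLU gradient entry with at most $\sqrt m$ bits requires $\Omega(T\min\{d,\log m\})$ workers (Theorem 6).

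These are asymptotic results with large constants. We do not treat stragglers, malicious workers or end-to-end backpropagation.

### Related works

Lagrange coding [2], COPML [3], Harmonic Coding [4] and DeepPrivate [1] use a number of workers proportional to the degree. Barkol, Ishai and Weinreb [5] proved that error-free local multiplication of $D$ independently shared secrets requires $N>DT$. Local evaluation on shares is known as homomorphic secret sharing [6]. It is available for general circuits under lattice assumptions [26].

Without assumptions, general functions can be evaluated by locally random reductions [23] or by private information retrieval [24]. The former use nearly linearly many servers in the input length. With few servers, the latter uses superpolynomial shares generated by a party who knows the whole input. Standard protocols for bit decomposition and modulus conversion interact for each converted value [9]. We know of no earlier information-theoretic scheme that locally evaluates ReLU neurons on secret data and secret weights with $\mathrm{poly}(T,\lambda)$ workers.

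The closest ideas come from number-on-the-forehead communication, which corresponds to $T=1$ with public weights. Grolmusz [10] and Babai et al. [11] discovered the power of logarithmically many players. Chattopadhyay and Saks [12] use a public random shift to annihilate the terms that no player can evaluate, and our elimination step follows that plan. Their protocol, like Hamoudi's [13], needs a number of players at least linear in the alphabet size, which here is $p$.

We also use classical trigonometric kernels [22], replicated sharing [16], and sharing along formulas [17]. Raising the collusion threshold by composition follows [19, 25], and our random labelling follows Valiant [18]. The faster variant combines interpolation on a concentration window, as in Alman and Williams [20], with the share conversion of [8].

## II. Secure Distributed DNN Training

### A. System and Threat Models

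Data owners secret-share $m$ labelled samples among $N$ workers. The initial weights are also supplied in shared form. A Learner is to receive the trained weights. All parties follow the protocol and communicate over private channels. Up to $T\ge1$ workers may pool their views, and their computing power is unlimited. As in [1], the Learner colludes with nobody.

### B. Privacy Requirements

1) The joint view of any $T$ workers must have the same distribution for all datasets and all initial weights.
2) Up to statistical distance $\epsilon$, the messages received by the Learner must be simulatable from the trained weights.

### C. DNN Architecture

Data and weights are quantized into $\mathbb F_p$ for an odd prime $p$. Write $\bar u$ for the integer representative of $u\in\mathbb F_p$ with $|\bar u|<p/2$. The activation and its derivative are given by arbitrary tables

$$\sigma,\sigma':\mathbb F_p\to\mathbb Z\cap(-p/2,p/2).$$

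One layer is trained as a shallow network with inputs $X\in\mathbb F_p^{d\times m}$, labels $Y\in\mathbb F_p^{\ell\times m}$, and weights $W\in\mathbb F_p^{h\times d}$ and $V\in\mathbb F_p^{\ell\times h}$. Put $z_{bj}=\sum_iW_{bi}X_{ij}\in\mathbb F_p$. The residuals and the gradients of the squared loss are the integers

$$E_{oj}=\sum_b\bar V_{ob}\,\sigma(z_{bj})-\bar Y_{oj},$$

$$G^V_{ob}=\sum_jE_{oj}\,\sigma(z_{bj}),\qquad G^W_{bi}=\sum_{j,o}\bar V_{ob}\,E_{oj}\,\sigma'(z_{bj})\,\bar X_{ij}.\tag{1}$$

After $R$ updates, $W$ is frozen and the values $\sigma(z_{bj})$ become the next layer's inputs. There are $L$ layers, and $d,h$ bound the dimensions of all of them. For $0<\epsilon<1$, set

$$\lambda=\lceil5\log_2(2pmdh\ell RL/\epsilon)\rceil.\tag{2}$$

The update rule may be any deterministic map from a weight and its gradient to a new weight that has a Boolean circuit of size $\lambda^{O(1)}$. A rounded gradient step is an example. We call this procedure *plaintext training*. Its output is the final $W$ of each layer and the last $V$.

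## III. Building Blocks and Notation

### A. Replicated Secret Sharing

To share a vector $x$ among $n$ parties with threshold $s<n$, choose vectors $r_A$, indexed by the $s$-subsets $A\subset[n]$, uniformly subject to $\sum_Ar_A=x$. Party $c$ receives $(r_A)_{A\not\ni c}$. Any $s$ parties all miss some $r_A$, so their joint view has a distribution independent of $x$.

### B. Safe Trees

Consider a complete rooted tree with labelled leaves and a threshold $s\ge1$. Labels may repeat. A set of labels *captures* a leaf if it contains the leaf's label. It captures an internal node if it captures more than $s$ of the node's children. The tree is *$\tau$-safe* if no set of at most $\tau$ labels captures the root.

**Lemma 1.** *Let $0<\gamma\le1$, $n\ge3$ and $(s+1)^H\ge5\tau/\gamma$. The tree with fan-out $n$, depth $H$ and threshold $s$ has a $\tau$-safe labelling from a set of $\tau\lceil n^{1+1/s+\gamma}\rceil$ labels.*

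### C. A Concentrated Kernel

We replace $1+\cos$ by a Jackson-type kernel, which improves the exponents.

**Lemma 2.** *For every $\gamma>0$ there are an integer $a\ge1$, a number $\theta\in(0,1]$, and rationals $J_e\in[0,1]$ for $|e|\le a$, with $J_0=1$, such that the following holds. For every prime $p>a$, the function $J(u)=\sum_{|e|\le a}J_e\chi(eu)$ is nonnegative, and*

$$\mathbb E_{u\in\mathbb F_p}\,J(u)^\theta\le(2a+1)^{-1/(1+\gamma)}.\tag{3}$$

Both lemmas are proved in Appendix A.

### D. Secure Circuit Evaluation

We use the following form of the BGW theorem [7]. A group of $2T+1$ workers can evaluate any Boolean circuit on inputs shared by any parties, and deliver each output to its recipient as a fresh Shamir sharing. The evaluation is perfectly correct and perfectly secure against any $T$ honest-but-curious workers, also under sequential composition. Its communication is $\mathrm{poly}(T)$ times the circuit size, counting inputs and outputs.

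## IV. RieszPrivate Protocol

The protocol handles polynomials of a fixed degree $D$. Training uses $D=2$. There are two public trees, whose parameters are chosen in Appendix A:

- The *sharing tree* has fan-out $n$, constant threshold $s$, depth $H$ and labels in $[N]$. It is $T$-safe.
- The *routing tree* has fan-out $\kappa$, threshold $1$, constant depth $g$ and labels in $[n]$. It is $Ds$-safe.

The sharing tree determines what the workers store. The routing tree is used to move a computation down one level of the sharing tree.

### A. Secret Sharing

A secret is placed at the root of the sharing tree. The vector $x_\nu$ at each internal node $\nu$ is shared among its $n$ children by replicated sharing with threshold $s$ and fresh pads. Worker $v$ receives the vectors at the leaves labelled $v$.

Every entry of $X,Y,W,V$ is shared independently, so the owners need not coordinate. From now on $x_\nu$ denotes the concatenation, over all secrets, of the vectors at $\nu$.

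### B. Expansion of the Gradient

Let $F$ be an entry of $G^V$ or $G^W$, or a value $\sigma(z_{bj})$. By (1), $F$ is a sum of at most $m\ell(h+1)$ summands. Each summand is bounded by $p^5$ and is a function of at most five polynomials of degree at most two in the secrets. Fourier inversion on $\mathbb F_p^5$ therefore gives

$$F=\sum_{j=1}^Z\alpha_j\chi(f_j),\qquad Z\le2^\lambda,\quad|\alpha_j|\le2^\lambda,\quad\deg f_j\le D.\tag{4}$$

Also $|F|\le2^\lambda$. The coefficients and the formal polynomials in (4) are public. We call each $\alpha_j\chi(f_j)$ a *term*.

### C. Local Computations

Suppose that the polynomial of a term has the coordinates of $x_\nu$ as its variables. Substitute $x_\nu=\sum_Ar_A$. Define the *shadow* of a monomial to be the union of the sets $A$ indexing its variables. A shadow has at most $Ds$ elements, and child $c$ of $\nu$ holds all variables of the monomial whenever $c$ is outside the shadow.

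Call a polynomial *admissible* at a node of the routing tree if no shadow of any of its monomials captures that node. By safety, every polynomial of degree at most $D$ is admissible at the root. A polynomial admissible at a leaf labelled $c$ involves only the vector of child $c$.

**Elimination step.** Let $f$ be admissible at an internal node, and let $2ak\le\kappa$. Name $2ak$ of the node's children by the pairs $(i,e)$ with $i\in[k]$ and $0<|e|\le a$. Let $f_{i,e}$ be the part of $f$ made up of the monomials whose shadows capture child $(i,e)$. With public uniform $\rho_1,\dots,\rho_k\in\mathbb F_p$, put

$$w_i=\rho_i-\sum_{0<|e|\le a}e^{-1}f_{i,e}.$$

Replace the term $\alpha\chi(f)$ by the terms

$$-\alpha\Big(\prod_{i=1}^kJ_{e_i}\Big)\chi\Big(f+\sum_{i=1}^ke_iw_i\Big),\qquad\mathbf e\in\{-a,\dots,a\}^k\setminus\{0\}.\tag{5}$$

Assign the term indexed by $\mathbf e$ to child $(i,e_i)$, where $i$ is the first index with $e_i\ne0$. Lemma 3 in Appendix A shows that its polynomial is admissible there.

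After $g$ steps, every term has reached a leaf of the routing tree, and hence a child of $\nu$. We repeat this at all $H$ levels of the sharing tree. All terms advance together. Step $t$, for $0\le t<gH$, uses a parameter $k=k_t$ and fresh public coins common to all terms.

In the end every term belongs to a leaf of the sharing tree. Worker $v$ evaluates the terms at its leaves and adds them to obtain $F_v\in\mathbb C$. The list of terms is determined by public information, so no messages are needed.

### D. Decoding

Worker $v$ computes an integer $y_v$ within distance $1$ of $4N\,\mathrm{Re}\,F_v$. Let $Q$ be the least power of two above $8N(2^\lambda+1)$. The workers input $y_v\bmod Q$ to a secure circuit. The circuit takes the centered residue of their sum, divides by $4N$, and rounds to the nearest integer. This value stays inside the circuit.

### E. Model Update

In each iteration, worker 1 announces fresh public coins, and the workers process all entries of (1) as above. The secure circuit applies the update rule and outputs fresh tree sharings of the new weights. Each pad in these sharings is a sum of uniform field elements contributed by $T+1$ workers.

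### F. Sending Results and Moving to the Next Layer

In iteration $R$, the circuit also delivers $W$ to the Learner, together with $V$ if the layer is the last. The workers then apply Sections IV-B to IV-D to every $\sigma(z_{bj})$. A secure circuit outputs fresh tree sharings of these values, and training of the next layer begins.

## V. Correctness and Privacy Guarantees

Our main theorem concerns the local computation alone. Its bounds on workers, share size and public coins do not depend on the field size or on the number of secrets.

**Theorem 1.** *Fix $D\ge1$ and $\delta>0$, and let $p$ be a prime exceeding a constant that depends only on $\delta$. For all integers $T\ge1$ and $\lambda\ge2$, there is a perfectly $T$-private linear secret sharing scheme over $\mathbb F_p$ with*

$$N=O(T^{3+\delta}\lambda^{2+\delta})$$

*workers and shares of $(T\lambda)^{O(\log2T)}$ field elements that has the following property.*

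*Let the coordinates of $x$ be shared independently, and let $F$ be any function of the form (4). From its own shares and $O(T^{1+\delta}\lambda)$ public random field elements, each worker $v$ can compute $F_v\in\mathbb C$ such that*

$$\Pr\Big[\,\Big|F(x)-\sum_{v=1}^NF_v\Big|>2^{-\lambda}\Big]\le2^{-\lambda}.$$

*The probability is over the public coins. The bound holds for every $x$ and every choice of pads.*

Some probability of failure is unavoidable in general. By privacy, the mean of each $F_v$ over pads and coins does not depend on $x$, so the sum cannot always be close to $F(x)$.

**Theorem 2.** *Fix $\delta>0$, let $p$ be as in Theorem 1, and define $\lambda$ by (2). For arbitrary tables $\sigma,\sigma'$, RieszPrivate with $N=O(T^{3+\delta}\lambda^{2+\delta})$ workers outputs exactly the result of plaintext training with probability at least $1-\epsilon$. For some $\Gamma=(T\lambda)^{O(\log2T)}$, its total communication in bits is at most:*

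- *$m(d+\ell)\Gamma$ to upload the data;*
- *$h(d+\ell)\Gamma$ per iteration, and per initialization of a layer;*
- *$mh\Gamma$ per change of layer.*

*Each worker runs in time $2^{O(T^{1+\delta}\lambda)}$.*

Correctness is proved in Appendix A, privacy of the sharing in Appendix B, and the costs in Appendix C.

### A. Learner Side Privacy

**Theorem 3.** *The messages received by the Learner are within statistical distance $\epsilon$ of a distribution determined by the output of plaintext training.*

*Proof.* The Learner receives only fresh Shamir sharings of the protocol's output. By Theorem 2, that output equals the plaintext output except with probability $\epsilon$. ∎

### B. Worker Side Privacy

**Theorem 4.** *The joint view of any $T$ honest-but-curious workers has exactly the same distribution for all datasets and all initial weights.*

This distribution includes the executions in which decoding fails. The proof is in Appendix B.

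## VI. Complexity Analysis

For fixed $T$, the running time in Theorem 2 is polynomial in the parameters appearing in (2), but it is far from linear in $m$. A different elimination step gives nearly linear time, at the price of a worse dependence of $N$ on $T$.

**Theorem 5.** *Let $T$ be constant. Suppose that every output bit of $\sigma$ and $\sigma'$ has a Boolean formula of size $(\log p)^{O(1)}$, as holds for ReLU. For every $1\le K\le m$, there is a protocol with $K\lambda^{O(1)}$ workers that reproduces plaintext training with probability at least $1-\epsilon$ and satisfies Theorems 3 and 4.*

*Per iteration, its total communication is $Kh(d+\ell)\lambda^{O(1)}$ bits, and each worker's gradient computation takes $(m/K)h(d+\ell)\lambda^{O(1)}$ bit operations. The exponents depend on $T$.*

The proof is in Appendix D. Table I compares the protocols.

**TABLE I.** One training iteration. The first two rows count field elements and field operations, and the last two count bits and bit operations.

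| Protocol | Activation | Workers | Total communication | Gradient work per worker |
|---|---|---|---|---|
| Gate-by-gate BGW | any circuit | $2T+1$ | $\Omega(mh)$ | $\Omega(mh(d+\ell))$ |
| DeepPrivate | square | $9(K+T-1)+1$ | $O(h(d+\ell)N^2)$ | $O(mh(d+\ell)/K)$ |
| Theorem 2 | any table | $O(T^{3+\delta}\lambda^{2+\delta})$ | $h(d+\ell)(T\lambda)^{O(\log2T)}$ | $2^{O(T^{1+\delta}\lambda)}$ |
| Theorem 5, constant $T$ | small formula | $K\lambda^{O(1)}$ | $Kh(d+\ell)\lambda^{O(1)}$ | $mh(d+\ell)\lambda^{O(1)}/K$ |

## VII. A Lower Bound on the Number of Workers

Unlike DeepPrivate, our protocol needs more workers as $m$ grows. For ReLU this is necessary whenever features are encoded separately, as they are in both protocols. The proof combines a simulation in the style of [5] with the bound of Babai, Nisan and Szegedy [14].

**Theorem 6.** *Let $\sigma(u)=\max\{\bar u,0\}$, $p>2d$ and $T<N$. Suppose that each row of $X$ is encoded by an arbitrary perfectly $T$-private scheme, with independent randomness. The workers may know the weights and labels, and may hold data-independent correlated randomness. Suppose that a protocol with a fixed message schedule and $C$ bits of communication lets some party compute $G^V_{11}$ with error at most $1/3$ on every input. Then*

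$$N>T\min\Big\{d-1,\ \tfrac12\log_2\frac m{C+3}\Big\}.$$

*Proof.* Put $k=\lceil N/T\rceil\ge2$, so that $N>T(k-1)$. If $k\ge d$ we are done.

Otherwise, let the first $k$ features be binary, let the next equal $1$, and let the rest equal $0$. Give the first neuron the weights $(1,\dots,1,1-k,0,\dots,0)$. Set $V_{11}=1$, and set all other weights and all labels to zero. Then $G^V_{11}=\sum_j\prod_{i\le k}X_{ij}$. Its parity is the generalized inner product of the first $k$ rows.

Split the workers into $k$ groups of size at most $T$. Consider $k$ players, where player $i$ sees every row except row $i$. By privacy, the shares of row $i$ held by group $i$ have a fixed distribution, so they can be sampled with public coins. For every possible value of row $i$, also sample publicly the remaining shares from their conditional distribution.

Player $i$ now knows all shares held by group $i$, because it can look up the appropriate completion for every other row. All remaining randomness can be made public. The players can therefore simulate the protocol and announce the parity with $C+1$ bits.

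Generalized inner product has discrepancy at most $(1-4^{1-k})^m$ with respect to cylinder intersections. A protocol of cost $c$ and error $1/3$ satisfies $2^c\ge1/(3\,\mathrm{disc})$. See [14] and [15, Theorems 2.5 and 3.2]. Hence $C+3\ge m4^{1-k}$, which gives the claim. ∎

Suppose that $\lambda=O(\log m)$, $d\ge\log m$, and $T$ is polylogarithmic in $m$. In this model, the least number of workers that can compute a ReLU gradient entry with $\sqrt m$ bits is then between $\Omega(T\log m)$ and $O(T^{3+\delta}\log^{2+\delta}m)$.

## VIII. Conclusion and Future Research

Private layer-by-layer training needs neither polynomial activations nor per-sample communication in every iteration. A number of workers polynomial in $T$ and $\lambda$ suffices for every quantized activation. Three questions remain open here: whether $O(T\lambda)$ workers suffice, whether shares and local time can also be polynomial in $T$, and whether two consecutive ReLU layers can be evaluated without interaction by polylogarithmically many workers.

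## Appendix A: Correctness Proof

We prove the two lemmas of Section III, analyze one elimination step, and then choose the parameters.

*Proof of Lemma 1.* Let $M=\tau\lceil n^{1+1/s+\gamma}\rceil\le\tau n^3$. Label the leaves independently and uniformly from $[M]$. Fix a set of $\tau$ labels, and let $\pi_j$ be the probability that it captures a given node of height $j$. Then $\pi_0=\tau/M$. Disjoint subtrees are independent, so $\pi_{j+1}\le n^{s+1}\pi_j^{s+1}$.

With $\beta=n^{1+1/s}$, this reads $\beta\pi_{j+1}\le(\beta\pi_j)^{s+1}$. Since $\beta\pi_0\le n^{-\gamma}$,

$$\pi_H\le n^{-\gamma(s+1)^H}\le n^{-5\tau}.$$

There are at most $(3M/\tau)^\tau\le n^{4\tau}$ sets of size $\tau$, and capturing is monotone in the set. The labelling is therefore safe with probability at least $1-n^{-\tau}$. ∎

*Proof of Lemma 2.* Choose an integer $q$ with $1-1/q>1/(1+\gamma)$, and put $\theta=1/q$. For an integer $B\ge2$, put $a=q(B-1)$ and write

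$$(1+z+\dots+z^{B-1})^q=\sum_jn_jz^j,\qquad A_e=\sum_jn_jn_{j+e}.$$

At most $qB$ of the $n_j$ are nonzero, and they sum to $B^q$. By Cauchy–Schwarz, $0\le A_e\le A_0$ and $A_0\ge B^{2q}/(qB)$. Set $J_e=A_e/A_0$, so that

$$J(u)=\frac1{A_0}\Big|\sum_{j=0}^{B-1}\chi(ju)\Big|^{2q}\ge0.$$

Since $p>a\ge B-1$, orthogonality of characters gives

$$\mathbb E\,J(u)^\theta=B/A_0^{1/q}\le q^{1/q}B^{-(1-1/q)}.$$

For large $B$ this is at most $(2qB)^{-1/(1+\gamma)}$. As $2a+1\le2qB$, inequality (3) follows. ∎

**Lemma 3.** *In an elimination step, each polynomial in (5) has degree at most $D$ and is admissible at the child to which it is assigned. Fix any values of the variables, and let $\Delta$ be $\alpha\chi(f)$ minus the sum of the terms (5). Then*

$$\mathbb E_\rho|\Delta|^\theta\le|\alpha|^\theta(2a+1)^{-k/(1+\gamma)}.$$

*Proof.* The routing tree has threshold $1$ and $f$ is admissible. So the shadow of each monomial of $f$ captures at most one child, and the parts $f_{i,e}$ have no monomials in common.

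In passing from $f$ to $f+\sum_ie_iw_i$, the part $f_{i,e}$ is multiplied by $1-e_i/e$. All other nonconstant monomials keep their coefficients. If $e_i\ne0$, the part $f_{i,e_i}$ therefore vanishes. This part contained every monomial whose shadow captures child $(i,e_i)$. A constant has empty shadow and captures nothing. This proves the first claim.

Since $J_0=1$, expanding the product shows that

$$\Delta=\alpha\chi(f)\prod_{i=1}^kJ(w_i).$$

For fixed values of the variables, $w_1,\dots,w_k$ are independent and uniform. The second claim follows from (3). ∎

*Proof of Theorem 1.* Let $\gamma\in(0,1]$ be a small constant, and take $a,\theta,J$ from Lemma 2. We require $p>a$.

**Parameters.** Choose a constant integer $s\ge1/\gamma$ with $s^\gamma\ge10D/\gamma$. Let $g$ and $H$ be the least integers with

$$2^g\ge5Ds/\gamma,\qquad(s+1)^H\ge5T/\gamma.$$

Then $2^g\le s^{1+\gamma}$, $(s+1)^H=O(T)$ and $H=O(\log2T)$. Define

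$$\Lambda_0=4\lambda+\log_2(gH)+\gamma^{-1}\log_2(2a+1),\qquad\Lambda_t=(2+2\gamma)^t\Lambda_0,$$

$$k_t=\Big\lceil\frac{(1+\gamma)\Lambda_t}{\log_2(2a+1)}\Big\rceil,\qquad\kappa=2ak_{gH},$$

$$n=Ds\lceil\kappa^{2+\gamma}\rceil,\qquad N=T\lceil n^{1+1/s+\gamma}\rceil.$$

Lemma 1 with threshold $1$ and $\tau=Ds$ gives the routing tree. With threshold $s$ and $\tau=T$, it gives the sharing tree. Note that $n>s$ and $N\ge2T+1$.

**Size.** We have $2+2\gamma\le2^{1+2\gamma}$ and $\Lambda_0=O(T^\gamma\lambda)$. Hence

$$\Lambda_{gH}\le s^{(1+\gamma)(1+2\gamma)H}\Lambda_0=O\big(T^{(1+\gamma)(1+2\gamma)+\gamma}\lambda\big).$$

Also $\kappa=O(\Lambda_{gH})$, so $N=O\big(T\Lambda_{gH}^{(2+\gamma)(1+2\gamma)}\big)$. For $\gamma$ small enough in terms of $\delta$, we obtain

$$\Lambda_{gH}=O(T^{1+\delta}\lambda),\qquad N=O(T^{3+\delta}\lambda^{2+\delta}).$$

The number of public field elements is $\sum_tk_t=O(\Lambda_{gH})$. The sharing tree has $n^H$ leaves, each holding at most $n^{sH}$ field elements per secret. All shares of one secret together therefore have size at most $n^{(s+1)H}=(T\lambda)^{O(\log2T)}$. The sharing is linear, and its privacy is Lemma 4 below.

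**Number of terms.** Put $\eta=2^{-3\lambda}/(gH)$, and let $Z_t$ be the number of terms before step $t$. We claim that $Z_t\le\eta2^{\Lambda_t}$. This holds for $t=0$ because $Z_0\le2^\lambda$. Inductively,

$$Z_{t+1}\le Z_t(2a+1)^{k_t}\le\eta\,2^{(2+\gamma)\Lambda_t}(2a+1)\le\eta2^{\Lambda_{t+1}},$$

where the last step uses $\log_2(2a+1)\le\gamma\Lambda_t$. Since $0\le J_e\le1$, all coefficients remain at most $2^\lambda$ in absolute value.

**Error.** Fix the secrets and all pads, so that every variable has a value. Substituting $x_\nu=\sum_Ar_A$ does not change the value of a term. By Lemma 3, every final term can be evaluated by the worker to which it belongs. Thus $\mathcal E=F(x)-\sum_vF_v$ is the sum of the errors $\Delta$ over all steps and all terms.

Condition on the coins used before step $t$. The terms at that step are then fixed, and Lemma 3 gives $\mathbb E|\Delta|^\theta\le2^{\lambda\theta}2^{-\Lambda_t}$ for each of them. Since $|u+u'|^\theta\le|u|^\theta+|u'|^\theta$,

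$$\mathbb E|\mathcal E|^\theta\le\sum_{t<gH}Z_t\,2^{\lambda\theta}2^{-\Lambda_t}\le gH\eta\,2^{\lambda\theta}\le2^{-2\lambda}.$$

No independence between terms is used. By Markov's inequality,

$$\Pr[|\mathcal E|>2^{-\lambda}]\le2^{\lambda\theta}2^{-2\lambda}\le2^{-\lambda}.\qquad∎$$

*Proof of correctness in Theorem 2.* If $|\mathcal E|\le2^{-\lambda}$, then

$$\Big|\sum_vy_v-4NF\Big|\le N+4N2^{-\lambda}<2N.$$

Since $|F|\le2^\lambda$, we also have $|\sum_vy_v|<Q/2$. The decoder therefore returns the integer $F$.

The public coins of each evaluation are independent of the sharings on which it runs. So each evaluation fails with probability at most $2^{-\lambda}$, whatever happened in earlier iterations. There are at most $L(Rh(d+\ell)+mh)\le\epsilon2^\lambda$ evaluations. If none fails, induction over iterations and layers shows that every shared value equals its plaintext counterpart. ∎

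## Appendix B: Worker-Side Privacy Proof

**Lemma 4.** *If a set $\mathcal C$ of workers does not capture a node $\nu$ of the sharing tree, then the distribution of its shares below $\nu$ does not depend on $x_\nu$. In particular, the sharing is perfectly $T$-private.*

*Proof.* We use induction on the height of $\nu$. At an uncaptured leaf, $\mathcal C$ receives nothing.

An uncaptured internal node has at most $s$ captured children. Their vectors have a joint distribution independent of $x_\nu$, and hence so does everything below them. Given the vectors of all children, different subtrees use independent pads. By induction, the view below each uncaptured child has a fixed distribution. The whole view therefore has a fixed distribution.

The last claim follows because the sharing tree is $T$-safe. ∎

*Proof of Theorem 4.* By Section III-D, we may replace each secure circuit by a trusted evaluation. The view of a coalition then consists of its own coins, the public coins, and its shares in a sequence of tree sharings. Its inputs to the circuits are functions of this view.

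The pads of each new sharing are uniform and independent of the shared value and of the coalition's earlier view. Indeed, they either come from the party supplying the secret or include a contribution from a worker outside the coalition. By Lemma 4, the coalition's new shares have a fixed conditional distribution, whether or not the shared value is correct. Induction along the sequence proves the theorem. ∎

## Appendix C: Complexity Analysis

Decoding one value means adding $N$ integers of $O(\lambda+\log N)$ bits and rounding. Updating one weight takes a circuit of size $\lambda^{O(1)}$. Generating one tree sharing takes $(T\lambda)^{O(\log2T)}$ additions in $\mathbb F_p$, and $\log_2p\le\lambda$. Including the BGW overhead and the public coins, each value therefore costs at most $\Gamma$ bits.

An iteration or an initialization handles $h(d+\ell)$ values, a change of layer handles $mh$, and the upload handles $m(d+\ell)$.

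One evaluation generates at most $2^{\Lambda_{gH}}$ terms per step. Each has a quadratic polynomial in at most $2^{O(\lambda)}\Gamma$ variables. Computing each term to $O(\Lambda_{gH}+\log N)$ bits suffices to find $y_v$. There are at most $2^\lambda$ evaluations, so the total time is $2^{O(T^{1+\delta}\lambda)}$. This completes the proof of Theorem 2. ∎

## Appendix D: Nearly Linear Computation

We prove Theorem 5, first for $K=1$. Constants may depend on $T$.

**Sharing.** Take a tree with threshold $1$ and constant depth $g$, where $2^g>2T$. Its fan-outs, which depend on the level, are chosen below. Give every leaf its own worker. Capturing the root requires at least $2^g$ labels, so the tree is $2T$-safe.

Share all secrets among these workers by replicated sharing with threshold $T$. Define shadows and admissibility as in Section IV-C. Every quadratic polynomial is admissible at the root.

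**Invariant.** Let $t=\lceil\log_2p\rceil$, and let $\Lambda$ be a large constant multiple of $\lambda$. Let $Q$ be a prime of $O(\lambda)$ bits that exceeds $2^{\lambda+1}$ and all fan-outs. Each node will be assigned an arithmetic circuit over $\mathbb F_Q$. Its inputs are binary digits of the values of polynomials admissible at that node.

At the root, take the circuit that computes (1) from the digits of the $z_{bj}$ and of the entries of $X,Y,V$. Arithmetizing a Boolean formula gives a polynomial of degree at most the formula's size. This circuit therefore has degree $\lambda^{O(1)}$ and size $mh(d+\ell)\lambda^{O(1)}$.

**One step.** Consider a node with $k$ children and a circuit of degree at most $D'$. Write each polynomial $f$ feeding the circuit as $f_1+\dots+f_k$. Here $f_i$ collects the monomials whose shadows capture child $i$, and monomials that capture no child go to $f_1$. Choose fresh public $\rho_1,\dots,\rho_k$ uniformly subject to $\sum_i\rho_i=0$. Then $f_i+\rho_i$ is admissible at every child other than $i$.

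Let $\beta_{ib}$ be binary digit $b$ of the value of $f_i+\rho_i$, taken in $\{0,\dots,p-1\}$. Put $c_b=\sum_i\beta_{ib}$. Then

$$f\equiv\sum_{b<t}2^bc_b\pmod p.\tag{6}$$

The first $k-1$ shifted values are independent and uniform. By Hoeffding's inequality, $c_b$ lies in a public interval of length $2\sqrt{k\Lambda}+1$, except with probability $2\exp(-2\Lambda)$. On that interval, interpolation expresses each binary digit of $c_b$ as a polynomial in $c_b$ of degree at most $2\sqrt{k\Lambda}+1$.

By (6), $f$ is a sum modulo $p$ of $O(t\log k)$ fixed residues, each switched on or off by one of these digits. Iterated addition, subtraction and comparison have logarithmic-depth circuits [27], and the quotient by $p$ takes only $O(t\log k)$ values. Each digit of $f$ thus has a formula of size $(t\log k)^{O(1)}$ in the digits of the $c_b$.

Substituting these expressions gives a circuit $\Phi$ in the variables $\beta_{ib}$ of all the polynomials $f$. It agrees with the original circuit whenever all counts lie in their intervals. Its degree is at most

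$$D'\,(2\sqrt{k\Lambda}+1)\,(t\log k)^{O(1)}.$$

This is less than $k$ for some $k=(D'\Lambda)^{O(1)}$, which we take as the fan-out. Now put

$$\phi(\zeta)=\Phi\big(((1-\zeta/i)\beta_{ib})_{i,b}\big).$$

Each output of $\phi$ is a polynomial of degree less than $k$ in $\zeta$. So $\phi(0)$ is a fixed linear combination of $\phi(1),\dots,\phi(k)$. The value $\phi(i)$ involves none of the variables $\beta_{ib}$ with first index $i$. Assign $\phi(i)$, multiplied by its interpolation coefficient, to child $i$. This restores the invariant with degree less than $k$.

**Cost and correctness.** The depth is constant, so all fan-outs and the number $N_0$ of workers are $\lambda^{O(1)}$. Each step multiplies circuit size by $\lambda^{O(1)}$.

Every polynomial derived from $z_{bj}$ is a constant plus a partial sum of the $\binom{N_0}T^2=\lambda^{O(1)}$ inner products between a replicated piece of row $b$ of $W$ and a replicated piece of column $j$ of $X$. The polynomials derived from single entries of $X,Y,V$ are partial sums of pieces plus constants. Each worker can therefore evaluate its circuit in time $mh(d+\ell)\lambda^{O(1)}$.

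The whole training run involves $2^{O(\lambda)}\Lambda^{O(1)}$ counts $c_b$. If $\Lambda/\lambda$ is a large enough constant, all of them lie in their intervals with probability at least $1-\epsilon$. The workers' outputs then sum to the gradient modulo $Q$, which determines it. The values $\sigma(z_{bj})$ are computed in the same way. Updates and fresh sharings are produced by secure circuits as in Section IV.

**General $K$.** Divide the samples evenly among $K$ disjoint groups of $N_0$ workers, and give each group an independent sharing of the weights. The secure circuit adds the outputs of all groups and has size $Kh(d+\ell)\lambda^{O(1)}$ per iteration. A coalition has at most $T$ members in each group, so the proofs of Theorems 3 and 4 apply, with the privacy of replicated sharing in place of Lemma 4. ∎
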